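# The Price of Decoupling in Meta-Reinforcement Learning Is One-Way Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled meta-reinforcement learning trains an explorer to recover an encoding of the problem ID instead of training it on returns. DREAM (Liu et al., 2021) does this consistently: it reaches optimal returns if it may explore for long enough. We ask how many times longer it must explore than an optimal explorer, and which encoding makes this factor smallest. We determine the factor for every table of returns, up to absolute constants in the factor and the accuracy. When the agent must pick the one correct option or pass, the answer is a communication complexity. To come within $\varepsilon$ of the optimal explorer, the best encoder pays $\Theta(\mathsf R/\varepsilon^2)$, where $\mathsf R$ is the randomized one-way communication complexity of the table. DREAM's information bottleneck pays the deterministic complexity instead. With DREAM's Gaussian decoder, the best embedding pays the squared approximate factorization norm, which can be exponentially larger. The lower bounds hold even when the encoder and step penalty are tuned to the environment.

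## 1 Introduction

An agent that adapts to new surroundings should not spend much longer looking around than its task requires. A courier robot in a new building may be able to find the right door from one sign. If its training rewards knowledge of the building, it may survey every floor instead. Both behaviors lead to the right door, so a guarantee about eventual returns cannot distinguish them.

DREAM has a guarantee of this kind. It compresses the problem ID $\mu$ into an encoding $z$ that suffices for optimal exploitation. It then rewards the explorer for information about $z$, minus a penalty per step. Liu et al. (2021) show that optimizing their objectives yields optimal returns once the exploration episode is long enough, but do not bound that length.

We compare this length with that of the best explorer. The *price of decoupling* is the smallest $\kappa$ such that, in every environment, the decoupled explorer uses at most $\kappa T$ steps to nearly match every $T$-step explorer. The price depends on the encoding, so we also ask how small any encoding can make it.

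The answer comes from a game with no exploration in it. Alice knows the problem, and Bob knows a goal and a plan. Alice sends one message, and Bob must say whether the plan succeeds. A short protocol yields a good exploration target, and every good target yields a short protocol.

Our main contribution is this equivalence (Proposition 2). It rests on a formula for the price that holds for all return tables (Proposition 1). It shows that DREAM's bottleneck, although minimal for exploitation, can retain far too much for exploration. It also shows that replacing the exact decoder by a Gaussian one can remove this excess or make the price exponentially worse (Section 5.3).

## 2 Related Work

Meta-RL methods learn to explore either end-to-end from returns (Duan et al., 2016; Zintgraf et al., 2019) or through a separate mechanism (Rakelly et al., 2019; Zhou et al., 2019; Liu et al., 2021). The consistency result of Liu et al. allows arbitrarily long exploration. So does the result of Viteri et al. (2026) that, on finite problem classes, maximizing information or Brier gain explores completely whenever some policy can. In contrast, we bound the length of exploration.

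Concave uncertainty functions as design objectives go back to DeGroot (1962). Golovin et al. (2010) show that greedy information gain can be far from optimal. Closest to our work, Tuisov (2026) shows that information about the optimal decision can rank observations arbitrarily badly. That work also bounds decision value by information through Pinsker's inequality, a step familiar from Russo & Van Roy (2016). Arumugam & Van Roy (2021) choose learning targets by rate–distortion theory. These works analyze particular targets, whereas we optimize over all targets and obtain matching bounds for each table. Our bound for the bottleneck itself uses the standard Pinsker argument and is included for comparison.

We use the one-way communication model of Kremer et al. (1999) and the factorization norms studied by Linial & Shraibman (2009). Feldman & Xiao (2015) showed that one-way communication characterizes a different quantity, the sample complexity of purely private learning. Our encoder borrows randomized truncation from Rhee & Glynn (2015). One of our hard environments adapts the comparison of a channel with an erasure channel (Polyanskiy & Wu, 2017).

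## 3 Preliminaries

**Meta-reinforcement learning.** There are finitely many problems $\mu$, goals $g$, and exploitation policies $a$, which we call *plans*. Let $M$ be the number of problems. A *return table* gives expected returns $V(\mu,g,a)\in[0,1]$. A *belief* is a distribution $b$ over problems, and its value is
$$v_g(b)=\max_a\sum_\mu b(\mu)V(\mu,g,a).$$

An *environment* specifies a joint law of $\mu$ and an initial state $s_0$, together with finite, $\mu$-dependent exploration dynamics. States may be partially observed. The first observation shows the goal. The dynamics are separate from the table, so they need not let the agent try plans. Two actions are always available: *stop*, and *reset*, which returns to $s_0$. Reset takes the place of the ergodicity assumption of Liu et al.

An exploration policy $\pi$ produces a trajectory $\tau$ with posterior $b_\tau$. The length $|\tau|$ counts all actions, including the stop. Put
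$$J(\pi)=\mathbb E\,v_g(b_\tau),\qquad J^*(T)=\sup\{J(\pi):\mathbb E|\tau|\le T\}.$$

**Decoupled exploration.** DREAM's exploration rewards telescope. With an optimal decoder and step penalty $c>0$, its explorer minimizes
$$\mathbb E\,U(b_\tau)+c\,\mathbb E|\tau|. \tag{1}$$
Minimizers exist because costs are nonnegative and actions are finite (Strauch, 1966). The function $U$ depends on the encoder, which sees only $\mu$, and on the form of the decoder.

- With an encoder $F(z\mid\mu)$ and an unrestricted decoder, $U_F(b)=I(z;\mu)$ for $\mu\sim b$, in nats. Let $\mathcal U_{\rm info}$ consist of all positive multiples of nonzero functions $U_F$.
- With an embedding $e(\mu)$ and the fixed-variance Gaussian decoder of DREAM's implementation, $U_e(b)=\mathbb E_{\mu\sim b}\|e(\mu)-e(b)\|^2$, where $e(b)$ is the mean embedding. Let $\mathcal U_{\rm gauss}$ consist of all nonzero $U_e$, in any dimension.
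- DREAM's bottleneck minimizes $I(z;\mu)$ subject to optimal exploitation on every problem and goal. If optimal plans $a^*(\mu,g)$ are unique, then $z$ must determine $a^*(\mu,\cdot)$, and a minimizer reveals nothing more. Thus $U(b)$ is the entropy of $a^*(\mu,\cdot)$. Let $\mathcal U_{\rm bn}$ consist of its positive multiples.

All these functions are continuous, concave, nonnegative, and zero at point masses. Write $\|U\|=\max_bU(b)$. A *class* is a nonempty subset of $\mathcal U_{\rm info}$ or $\mathcal U_{\rm gauss}$ closed under sums and positive multiples. All three sets above are classes: to form sums, concatenate embeddings, or choose between encoders by a coin included in $z$.

**The price of decoupling.** Fix a table and a class $\mathcal U$. The price $\kappa_\varepsilon(\mathcal U)$ is the infimum of all $\kappa$ with the following property. For every environment and every $T\ge1$, there are $U\in\mathcal U$ and $c>0$ such that every minimizer $\pi$ of (1) satisfies
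$$J(\pi)\ge J^*(T)-\varepsilon,\qquad \mathbb E|\tau|\le\kappa T.$$
Define $\kappa^{\rm cap}_\varepsilon$ in the same way, except that we may also impose a hard cap on $|\tau|$, and may then take $c=0$. Clearly $1\le\kappa^{\rm cap}_\varepsilon\le\kappa_\varepsilon$.

**Win–lose tables.** In a *win–lose table*, one plan, *pass*, always returns $1/2$. Every other pair $j=(g,a)$ has return $h_j(\mu)\in\{0,1\}$. We view $h$ as a matrix with rows $\mu$ and columns $j$, and assume that some column is nonconstant.

The table is *exclusive* if exactly one plan wins for each problem and goal. After rescaling, this is the reward of DREAM's 3D navigation benchmark. The table is *symmetric* if the complement of each row is also a row. Every Boolean matrix gives a symmetric table with a single goal once we add the complements of its rows.

**Complexity measures.** Suppose Alice holds $\mu$, Bob holds $j$, and Bob must output $h_j(\mu)$ after one message. Let $\mathsf D(h)$ be the number of bits needed deterministically, which is the rounded-up logarithm of the number of distinct rows. Let $\mathsf R(h)$ be the number needed with shared randomness and error at most $1/3$ on each input.

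The *approximate factorization norm* $\gamma_\delta(h)$ is the least $\gamma$ for which there are vectors with
$$\|e(\mu)\|\le1,\qquad\|w_j\|\le\gamma,\qquad|\langle e(\mu),w_j\rangle-h_j(\mu)|\le\delta\quad\text{for all }\mu,j.$$

## 4 Choosing What to Explore For

We first describe two ways in which the bottleneck misdirects exploration (Section 4.1). We then construct an encoder from a communication protocol (Section 4.2). Section 5 shows that this encoder is optimal up to a constant factor on exclusive and symmetric tables.

### 4.1 The Problem with Encoding the Optimal Plan

The bottleneck can discard too much. Consider three problems, one goal, and four plans with return vectors
$$(1,0,0),\quad(0,1,1),\quad(\tfrac23,\tfrac23,0),\quad(\tfrac23,0,\tfrac23).$$
The bottleneck records only whether $\mu$ is the first problem. Suppose a sign moves the belief $(\frac12,\frac14,\frac14)$ to either $(\frac12,\frac12,0)$ or $(\frac12,0,\frac12)$. Reading it raises the value from $1/2$ to $2/3$, but reveals nothing about $z$. If nothing else can be observed, the explorer skips the sign for every $c>0$. The price is therefore infinite for $\varepsilon<1/6$.

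The bottleneck can also retain too much. In a bandit with one winning arm out of $M$, it retains the whole ID. A sign that decides between two arms is worth one bit, and a map that decides among all $M$ is worth $\log_2M$ bits. Each raises the value from $1/2$ to $1$. Yet any penalty low enough for the explorer to read the sign also sends it to a map almost $\log_2M$ steps away.

### 4.2 Encoding a Sketch of the Returns

An encoder should register every useful observation while carrying few bits in total. For a win–lose table, a protocol for $h$ provides both properties.

Fix a protocol with $\mathsf R(h)$ bits and an integer $m$ with $4^{-m}\le\varepsilon/4$. The *sketch encoder* has three steps.

1. Draw $N\in\{1,\dots,m\}$ with $\Pr(N\ge i)=2^{1-i}$.
2. Run Alice's side of the protocol on $\mu$ independently $36N$ times.
3. Let $z$ consist of $N$, the shared random strings, and the messages.

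For a column $j$, let $\hat h_i$ be Bob's majority answer over the first $36i$ runs, with $\hat h_0=0$. Define
$$X_j(z)=\sum_{i=1}^N2^{i-1}(\hat h_i-\hat h_{i-1}). \tag{2}$$
We show in Appendix A.2 that $X_j$ estimates $h_j(\mu)$ with bias at most $\varepsilon/4$ and bounded variance. The encoding carries only $O(\mathsf R(h))$ bits about $\mu$, however small $\varepsilon$ is.

A single sample of $z$ need not identify a good plan. In the bandit, it can be a hash of the winning arm with constant expected length. The agent instead exploits by averaging $X_j(z)$ over the decoder $q(z\mid\tau)$ and choosing the best plan, or passing if all averages are below $1/2$. This loses at most $\varepsilon/2$ against $v_g(b_\tau)$. The functions $X_j$ do not depend on the explorer, so the method remains decoupled.

## 5 Analysis of the Price of Decoupling

### 5.1 A Formula for Every Return Table

A *clue* $x$ consists of a goal $g$ and a finite-valued signal $y$ that moves a belief $b$ to posteriors $b_y$, where $\mathbb E_yb_y=b$. Define
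$$\operatorname{gain}(x)=\mathbb E_yv_g(b_y)-v_g(b),\qquad \operatorname{drop}_U(x)=U(b)-\mathbb E_yU(b_y).$$
An *$\varepsilon$-clue* has gain exactly $\varepsilon$. We compare the most that can be learned with the least that an $\varepsilon$-clue teaches:
$$\Lambda_\varepsilon(U)=\frac{\|U\|}{\inf_{\varepsilon\text{-clues }x}\operatorname{drop}_U(x)},\qquad\Lambda_\varepsilon(\mathcal U)=\inf_{U\in\mathcal U}\Lambda_\varepsilon(U).$$
The ratio is zero if there is no $\varepsilon$-clue. It involves no dynamics, but it determines the price.

**Proposition 1.** *For every return table, class $\mathcal U$, and $\varepsilon>0$,*
$$\tfrac18\Lambda_{4\varepsilon}(\mathcal U)\le\kappa_\varepsilon(\mathcal U)\le1+\Lambda_{\varepsilon/2}(\mathcal U),\qquad\kappa^{\rm cap}_\varepsilon(\mathcal U)\ge\tfrac25\varepsilon^2\Lambda_{16\varepsilon}(\mathcal U).$$
*For the upper bound, neither $U$ nor $c$ needs to depend on the environment.*

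The upper bound holds because an explorer that stops has declined to reset and imitate the optimal explorer. That imitation must therefore teach little, and so gain little. For the lower bounds, a minimax argument produces one distribution of clues that every objective in the class undervalues (proof in Appendix A.1).

### 5.2 The Price as Communication Complexity

**Proposition 2.** *Let $h$ be an exclusive or symmetric win–lose table, and let $0<\varepsilon\le1/256$. The following hold with absolute constants.*

*(a) For the best encoder,*
$$\kappa_\varepsilon(\mathcal U_{\rm info})=\Theta\big(\mathsf R(h)/\varepsilon^2\big).$$

*(b) For the best embedding with a Gaussian decoder,*
$$\Omega\big(\gamma_{16\varepsilon}(h)^2/\varepsilon^2\big)\le\kappa_\varepsilon(\mathcal U_{\rm gauss})\le O\big(\gamma_{\varepsilon/8}(h)^2/\varepsilon^2\big).$$

*(c) For the bottleneck, if $h$ is exclusive,*
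$$\kappa_\varepsilon(\mathcal U_{\rm bn})=\Theta\big(\mathsf D(h)/\varepsilon^2\big).$$

*With a tuned cap, the three prices are still $\Omega(\mathsf R(h))$, $\Omega(\gamma_{64\varepsilon}(h)^2)$, and $\Omega(\mathsf D(h))$, respectively.*

The sketch encoder attains (a). Conversely, an encoder with a low price must separate every mixture of problems on which a plan wins from every mixture on which it loses. The separation must be large relative to the encoder's capacity. Repeated samples then let Bob test any plan, and compressing those samples gives a short message (proof in Appendix A.2).

### 5.3 Illustrating the Gaps Between the Three Prices

We consider three exclusive tables. The first two are win–lose versions of domains from Liu et al.

- *Bandit:* the problem specifies one winning arm out of $M$.
- *Buses:* the problem is a matching of $n$ buses to $n$ goals, and the agent must pick the bus to its goal.
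- *Parities:* the problem and goal lie in $\mathbb F_2^n$, and the agent must name their inner product. Here $M=2^n$.

The table gives $\varepsilon^2\kappa_\varepsilon$ up to absolute constants (Appendix A.3).

| | Bottleneck | Best encoder | Gaussian decoder, best embedding |
|---|---|---|---|
| Bandit | $\log M$ | $1$ | $1$ |
| Buses | $n\log n$ | $n$ | $n$ |
| Parities | $\log M$ | $\log M$ | $M$ |

On the first two domains, a Gaussian decoder with a suitable embedding beats the exact bottleneck objective. On parities it is exponentially worse, for every embedding in every dimension.

The last two columns do not depend on having goals. Turning each matrix into a symmetric single-goal table changes $\mathsf R$ by at most one bit and $\gamma_\delta$, for $\delta\le1/4$, by at most a constant factor.

## 6 Conclusion

We determined how much longer a decoupled explorer must explore than an optimal one. For exclusive and symmetric win–lose tables, the best exploration target is a short randomized message from which any plan can be checked, and its length sets the price.

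The price is a worst case over environments, so particular environments can be much cheaper. Our results concern exact optimizers and do not address the training difficulties that motivate decoupling. With a tuned cap, our bounds leave a factor $1/\varepsilon^2$ open.

## A Analysis

Write $bF$ for the law of $z$ when $\mu\sim b$. We use the standard identities
$$\operatorname{drop}_{U_F}(x)=\mathbb E_y\mathrm{KL}(b_yF\,\|\,bF),\qquad\operatorname{drop}_{U_e}(x)=\mathbb E_y\|e(b_y)-e(b)\|^2. \tag{3}$$
Showing a signal with probability $t$, and a blank otherwise, multiplies both gain and drop by $t$. Hence, if $\Lambda_\varepsilon(U)<L$,
$$\operatorname{gain}(x)\ge\varepsilon\quad\Longrightarrow\quad\operatorname{drop}_U(x)\ge\frac{\|U\|}{L}\cdot\frac{\operatorname{gain}(x)}{\varepsilon}. \tag{4}$$

### A.1 Proof of Proposition 1

**Upper bound.** We show that $\kappa_{2\varepsilon}\le1+L$ whenever some $U\in\mathcal U$ has $\Lambda_\varepsilon(U)<L$. Scale $U$ so that $\|U\|=L$, and set $c=1/T$. By (4), every clue satisfies
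$$\operatorname{gain}(x)\le\varepsilon+\varepsilon\operatorname{drop}_U(x). \tag{5}$$
This extends to countably many outcomes by merging rare outcomes and using continuity.

Let $\pi$ minimize (1). Comparison with stopping immediately gives $c\,\mathbb E|\tau|\le c+L$, so $\mathbb E|\tau|\le(1+L)T$.

Let $\sigma$ be any policy of expected length at most $T$. Let $\pi'$ run $\pi$, replace its stop by a reset, and then run $\sigma$ afresh. Its trajectory $\tau'$ is longer by at most $T$ in expectation. Optimality of $\pi$ gives
$$\mathbb E\,U(b_\tau)-\mathbb E\,U(b_{\tau'})\le cT=1.$$
Given $\tau$, the continuation is a clue. Averaging (5) yields $J(\pi')\le J(\pi)+2\varepsilon$. Since $\tau'$ contains a run of $\sigma$ and $v_g$ is convex, $J(\sigma)\le J(\pi')$. This proves the upper bound.

Both lower bounds use the following lemma.

**Lemma 1.** *If $0<L<\Lambda_\varepsilon(\mathcal U)$, there are a finitely supported distribution $\nu$ on $\varepsilon$-clues and a belief $p$ such that*
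$$L\,\mathbb E_{x\sim\nu}\operatorname{drop}_U(x)<U(p)\qquad\text{for all }U\in\mathcal U.$$

*Proof.* Let $\bar b$ be the uniform belief. Since $\bar b\ge b/M$ for every $b$, concavity and nonnegativity give $\|U\|\le MU(\bar b)$. It therefore suffices to consider the bounded convex set $K=\{U\in\mathcal U:U(\bar b)=1\}$.

We first check that $K$ is equicontinuous. For embeddings, translate so that $e(\bar b)=0$. Then $\|e(\mu)\|^2\le M$, so $U_e$ is a quadratic with bounded coefficients.

For encoders, let $w_\mu(z)$ be the density of $F(\cdot\mid\mu)$ with respect to $\bar bF$. Then $w\in[0,M]^M$, $\langle\bar b,w\rangle=1$, and
$$U_F(b)=\mathbb E_{z\sim\bar bF}\,E_b(w(z)),\qquad E_b(w)=\sum_\mu b(\mu)\psi(w_\mu)-\psi(\langle b,w\rangle).$$
Here $\psi(t)=t\ln t-t+1=(t-1)^2\phi(t)$, with $\phi$ continuous and positive on $[0,M]$. The vector $w=\mathbf 1$ contributes zero. Otherwise write $w=\mathbf1+rd$ with $r>0$ and $\|d\|=1$. Then
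$$E_b(w)/r^2=\sum_\mu b(\mu)d_\mu^2\phi(w_\mu)-\langle b,d\rangle^2\phi(\langle b,w\rangle).$$
The right side is uniformly continuous in $(b,d,w)$. At $b=\bar b$ it is at least $(\min\phi)/M$, because $\langle\bar b,d\rangle=0$. Hence
$$|E_b(w)-E_{b'}(w)|\le\omega(\|b-b'\|)\,E_{\bar b}(w)$$
for a modulus of continuity $\omega$ depending only on $M$. Averaging over $z$ proves equicontinuity.

By Arzelà–Ascoli, the uniform closure $\overline K$ is compact. For $U\in K$, taking the supremum over $\varepsilon$-clues $x$ and beliefs $q$ gives
$$\sup_{x,q}\big[U(q)-L\operatorname{drop}_U(x)\big]=\|U\|\Big(1-\frac L{\Lambda_\varepsilon(U)}\Big)\ge1-\frac L{\Lambda_\varepsilon(\mathcal U)}>0.$$
The supremum is Lipschitz in $U$, so it is also positive on $\overline K$. By compactness, there are finitely many pairs $(x_i,q_i)$ such that each $U\in\overline K$ makes the bracket positive for some $i$.

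The vectors of these brackets form a compact convex set disjoint from the nonpositive orthant. Strict separation gives a probability vector $\nu$ with
$$\sum_i\nu_i\big[U(q_i)-L\operatorname{drop}_U(x_i)\big]>0\qquad\text{for all }U\in\overline K.$$
Take $p=\sum_i\nu_iq_i$ and use concavity. ∎

A *sign room* draws a clue $x\sim\nu$, its signal $y$, and then $\mu\sim b_y$. The agent sees $x$ and its goal. One action reads $y$. The signal is stored in the initial state, so rereading reveals nothing more.

In both environments below, the first observation identifies the room. A minimizer of (1) must therefore be optimal in each room separately. We take $T=2$, which is enough to read the sign and stop.

**Lower bound without a cap.** Let $L<\Lambda_{4\varepsilon}(\mathcal U)$. Since $\kappa_\varepsilon\ge1$, we may assume $L\ge2$. Take $\nu$ and $p$ from Lemma 1 at gain $4\varepsilon$, and put $\ell=\lfloor L/2\rfloor$.

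With probability $1/2$, the agent starts in a sign room. Otherwise $\mu\sim p$, the goal is fixed arbitrarily, and the only information is a map that reveals $\mu$ at the end of an $\ell$-step corridor. Fix any $U\in\mathcal U$ and $c>0$.

If $U(p)\ge c\ell$, some minimizer walks to the map. It has $\mathbb E|\tau|\ge1+\ell/2>L/4$.

If $U(p)<c\ell$, no minimizer reaches the map. A minimizer reads sign $x$ only if $\operatorname{drop}_U(x)\ge c>U(p)/\ell$. By Lemma 1 and Markov's inequality, such signs have $\nu$-probability less than $\ell/L\le1/2$. The loss against reading every sign then exceeds $\frac12\cdot\frac12\cdot4\varepsilon=\varepsilon$.

Thus $\kappa_\varepsilon\ge L/8$.

**Lower bound with a cap.** Let $0<L<\Lambda_{16\varepsilon}(\mathcal U)$, and take $\nu$ and $p$ from Lemma 1 at gain $16\varepsilon$. In particular, $16\varepsilon\le1$. Put $\alpha=4\varepsilon$ and $\eta=5/(\alpha L)$. We may assume $\eta<1$, since otherwise $\frac25\varepsilon^2L<1$.

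With probability $1/2$, the agent starts in a sign room. Otherwise it starts in a *lottery room*, which is a sign room with two changes. First, $\mu$ is drawn from $\tilde b_y=(1-\alpha)b_y+\alpha p$. Second, each press of a button reveals $\mu$ independently with probability $\eta$.

The modified clue has prior $\tilde b=(1-\alpha)b+\alpha p$. Since $V\in[0,1]$, its gain is at least $(1-\alpha)16\varepsilon-\alpha\ge8\varepsilon$. By (3) and joint convexity, its drop is at most that of the original clue.

Fix $U$, $c$, and the cap, and put $d=U(p)/L>0$. Call $x$ *faint* if $\operatorname{drop}_U(x)\le2d$. Faint clues have $\nu$-probability at least $1/2$. If $c>2d$, no minimizer reads a faint sign in the plain sign room.

Suppose instead that $c\le2d$, and consider a faint sign in the lottery room. By concavity, $U(\tilde b)$ and all $U(\tilde b_y)$ are at least $\alpha U(p)=5d/\eta$. Let $k$ be the number of actions still allowed before the stop. If there is no cap, then $k=\infty$ and $c>0$.

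From uncertainty $u\ge5d/\eta$, each press removes $\eta u>c$ in expectation. The best strategy using only the button therefore presses until it succeeds or runs out of time. Excluding the stop, its remaining cost in (1) is
$$W_k(u)=c/\eta+(1-\eta)^k(u-c/\eta).$$
Now let $u=U(\tilde b)$, and let $\tilde d\le2d$ be the drop of the modified clue. Since $W_{k-1}$ is affine, reading the sign next costs at least $c+W_{k-1}(u-\tilde d)$. This exceeds $W_k(u)$ by
$$c+(1-\eta)^{k-1}(\eta u-c-\tilde d)\ge c+(1-\eta)^{k-1}d>0.$$
So no minimizer reads this sign before a successful press.

In either case, with probability at least $1/4$, the agent faces a sign of gain at least $8\varepsilon$ that it does not read before a success. Given the room and $x$, the event of reading before a success is independent of $(\mu,y)$. A success adds at most $1$ to the value and has probability at most $\eta\,\mathbb E|\tau|$. Every minimizer therefore satisfies
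$$J(\pi)\le J^*(2)-2\varepsilon+\eta\,\mathbb E|\tau|.$$
A loss of at most $\varepsilon$ requires $\mathbb E|\tau|\ge\varepsilon/\eta=\frac45\varepsilon^2L$. Dividing by $T=2$ completes the proof. ∎

### A.2 Proof of Proposition 2

By Proposition 1, it suffices to prove the following for $\varepsilon\le1/8$, with the last statement for exclusive tables:
$$\Lambda_\varepsilon(\mathcal U_{\rm info})=\Theta\Big(\frac{\mathsf R}{\varepsilon^2}\Big),\qquad\frac{\gamma_{4\varepsilon}^2}{104\,\varepsilon^2}\le\Lambda_\varepsilon(\mathcal U_{\rm gauss})\le\frac{4\gamma_{\varepsilon/4}^2}{\varepsilon^2},\qquad\Lambda_\varepsilon(\mathcal U_{\rm bn})=\Theta\Big(\frac{\mathsf D}{\varepsilon^2}\Big).$$
The upper bounds use the following consequence of the definition of $v_g$:
$$\operatorname{gain}(x)\le\mathbb E_y\max_j|\langle b_y-b,h_j\rangle|. \tag{6}$$

**A clue for the lower bounds.** Fix a nonconstant column $j=(g,a)$ and beliefs $P,Q$ with $\Delta=\langle P-Q,h_j\rangle\ge8\varepsilon$. Put $q=(P+Q)/2$. We choose a belief $q'$ so that $b=(q+q')/2$ satisfies
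$$\langle b,h_j\rangle=v_g(b)=\tfrac12.$$
In a symmetric table, obtain $q'$ from $q$ by complementing rows. In an exclusive table, take any $q'$ with $\langle q',h_j\rangle=1-\langle q,h_j\rangle$. The winning probabilities of the other plans then sum to $1/2$.

Since $b\ge(P+Q)/4$ and $2\varepsilon/\Delta\le1/4$, both
$$b_\pm=b\pm\frac{2\varepsilon}{\Delta}(P-Q) \tag{7}$$
are beliefs. Give each probability $1/2$. Plan $a$ returns $1/2+2\varepsilon$ at $b_+$, and passing returns $1/2$ at $b_-$. This clue thus has gain at least $\varepsilon$. By (4), its drop is at least $\|U\|/L$ whenever $\Lambda_\varepsilon(U)<L$.

**(a) From a protocol to an encoder.** Let $F$ be the sketch encoder. The level $N$ and the random strings are independent of $\mu$, and $\mathbb EN\le2$. Hence $\|U_F\|\le72\mathsf R\ln2<50\mathsf R$.

Fix $\mu$ and $j$, and generate all $36m$ runs independently of $N$. By Hoeffding's inequality, $\hat h_i$ is wrong with probability at most $e^{-2i}\le4^{-i}$. The expectation of (2) telescopes to $\mathbb E\hat h_m$, which is within $\varepsilon/4$ of $h_j(\mu)$.

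We also have $\Pr(\hat h_i\ne\hat h_{i-1})\le5\cdot4^{-i}$. The $i$-th term of (2), including the indicator of $N\ge i$, therefore has second moment at most $\frac54\,2^{1-i}$. Minkowski's inequality gives
$$\mathbb E[X_j^2\mid\mu]^{1/2}\le\frac{\sqrt5/2}{1-2^{-1/2}}<4.$$
For $A=b_yF$ and $B=bF$, Cauchy–Schwarz now yields
$$\Big(\sum_zX_j(A-B)\Big)^2\le\sum_zX_j^2(\sqrt A+\sqrt B)^2\,\sum_z(\sqrt A-\sqrt B)^2\le64\,\mathrm{KL}(A\|B).$$
By (3), (6), and Jensen's inequality, every $\varepsilon$-clue satisfies $\varepsilon\le\varepsilon/2+8\sqrt{\operatorname{drop}_{U_F}(x)}$. Its drop is at least $\varepsilon^2/256$, so $\Lambda_\varepsilon(U_F)=O(\mathsf R/\varepsilon^2)$.

**(a) From an encoder to a protocol.** We use two published results.

- *Testing convex hulls* (Le Cam, 1986, Section 16.4). Consider two finite families of distributions on a finite set. Suppose $\sum_z\sqrt{A(z)B(z)}\le1-s$ for all $A$ and $B$ in their respective convex hulls. Then a test on $k$ independent samples identifies the family with error at most $(1-s)^k$ under each member.
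- *Channel simulation* (Harsha et al., 2010). For a finite channel of capacity $K$, there is a one-way protocol with shared randomness in which Bob samples the channel's output on Alice's input. On every input, the expected message length is $O(K+1)$.

Let $\Lambda_\varepsilon(U_F)<L$. We may assume that $z$ is finite-valued. Indeed, under finer and finer quantizations of the density vector $w(z)$, the resulting functions increase to $U_F$. By Dini's theorem the convergence is uniform, so the strict inequality is eventually preserved.

Let $C=\|U_F\|$, the capacity of $F$. Fix a nonconstant column $j$. Let $P$ be any belief supported on $h_j=1$, and let $Q$ be any belief supported on $h_j=0$. Put $A=PF$ and $B=QF$. Apply (7) with $\Delta=1$. Using $\mathrm{KL}\le\chi^2$ and $bF\ge(A+B)/4$, we obtain
$$\frac CL\le16\varepsilon^2\sum_z\frac{(A-B)^2}{A+B}\le32\varepsilon^2\sum_z(\sqrt A-\sqrt B)^2=64\varepsilon^2\Big(1-\sum_z\sqrt{AB}\Big).$$
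The testing result therefore applies with $s=C/(64\varepsilon^2L)\le1$. Take $k=\lceil3/s\rceil\le4/s$. From $k$ independent samples of $F(\cdot\mid\mu)$, Bob can compute any chosen $h_j(\mu)$ with error at most $e^{-3}<1/20$.

The channel from $\mu$ to these samples has capacity $K\le kC\le256\varepsilon^2L$. It distinguishes two problems with error at most $1/20$, so Fano's inequality gives $K>0.4$.

Alice and Bob simulate this channel, which does not depend on $j$. They abort if the message exceeds ten times the bound on its expected length. The total error is at most $1/20+1/10<1/3$. Hence $\mathsf R=O(K+1)=O(\varepsilon^2L)$.

**(b) From a factorization to an embedding.** Take vectors attaining $\gamma=\gamma_{\varepsilon/4}$. Then $\|U_e\|\le1$. By (3), (6), and Jensen's inequality, every $\varepsilon$-clue satisfies $\varepsilon\le\varepsilon/2+\gamma\sqrt{\operatorname{drop}_{U_e}(x)}$. Hence $\Lambda_\varepsilon(U_e)\le4\gamma^2/\varepsilon^2$.

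**(b) From an embedding to a factorization.** Let $\Lambda_\varepsilon(U_e)<L$, and scale so that $\|U_e\|=1$. Uniform beliefs on two problems show that the embedding has diameter at most $2$. Translate it so that $e(\mu_0)=0$ for some $\mu_0$, and put $W=2\varepsilon\sqrt L$.

Fix a nonconstant column $j$. Whenever $\Delta=\langle P-Q,h_j\rangle\ge8\varepsilon$, the clue (7) has drop $(2\varepsilon/\Delta)^2\|e(P)-e(Q)\|^2\ge1/L$. Thus $\Delta\le W\|e(P)-e(Q)\|$. Taking point masses with $\Delta=1$ shows that $W\ge1/2$. For all beliefs $P,Q$, it follows that
$$\min_{\|w\|\le W}\big[\langle P-Q,h_j\rangle-\langle w,e(P)-e(Q)\rangle\big]\le8\varepsilon.$$
By the minimax theorem, a single $w_j$ with $\|w_j\|\le W$ works for all $P,Q$. The values $h_j(\mu)-\langle w_j,e(\mu)\rangle$ therefore lie within $4\varepsilon$ of some constant $\beta_j$. Evaluating at $\mu_0$ gives $|\beta_j|\le3/2\le3W$. For constant columns, take $w_j=0$ and $\beta_j=h_j$.

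The vectors $(e(\mu)/2,\,1)/\sqrt2$ and $\sqrt2\,(2w_j,\,\beta_j)$ now show that
$$\gamma_{4\varepsilon}^2\le26W^2=104\,\varepsilon^2L.$$

**(c) The bottleneck.** In an exclusive table, $a^*(\mu,\cdot)$ and the row of $\mu$ determine each other. So $U$ is the entropy of the row, and $\|U\|=\Theta(\mathsf D)$. By (6) and Pinsker's inequality, every $\varepsilon$-clue has drop at least $2\varepsilon^2$.

Conversely, take two problems with different winning plans for some goal. Split the uniform belief on them into the equally likely posteriors $(\frac12\pm\varepsilon,\frac12\mp\varepsilon)$. This is an $\varepsilon$-clue, and its drop is at most $4\varepsilon^2$ because $\mathrm{KL}\le\chi^2$. ∎

### A.3 The Examples

Throughout, $\delta\le1/4$. Say that $d$ columns are *shattered* if the rows realize all $2^d$ patterns on them. In that case $\mathsf R=\Omega(d)$ (Kremer et al., 1999).

Shattering also gives $\gamma_\delta^2\ge d/16$. Draw uniform signs $\xi_j$, and choose $\mu$ with $h_j(\mu)=(1+\xi_j)/2$ on these columns. For any factorization with error $\delta$ and norm $\gamma$,
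$$d(\tfrac12-\delta)\le\mathbb E\Big\langle e(\mu),\sum_j\xi_jw_j\Big\rangle\le\gamma\sqrt d.$$

**Bandit.** Here $h$ is the identity matrix, so $\mathsf D=\lceil\log_2M\rceil$ and $3/4\le\gamma_\delta\le1$. A random two-bit hash gives $\mathsf R\le2$.

**Buses.** There are $n!$ distinct rows, so $\mathsf D=\Theta(n\log n)$. Hashing the winning bus for each goal gives $\mathsf R\le2n$. Each row has norm $\sqrt n$, so $\gamma_0^2\le n$. Independent swaps within disjoint pairs of buses shatter $\lfloor n/2\rfloor$ columns, which gives both matching lower bounds.

**Parities.** We have $\mathsf D=n$, and the coordinate goals shatter $n$ columns, so $\mathsf R=\Theta(n)$. The one-hot embedding gives $\gamma_0^2\le M$.

For the lower bound, put $\chi_g(\mu)=(-1)^{\langle g,\mu\rangle}$ and $\hat e(g)=\mathbb E[\chi_g(\mu)e(\mu)]$, with $\mu$ uniform. For each $g\ne0$, the matrix has the column $(1+\chi_g)/2$. Its vector $w$ in any factorization satisfies $\langle\hat e(g),w\rangle\ge1/2-\delta\ge1/4$, so $\|\hat e(g)\|\ge1/(4\gamma)$. Parseval's identity gives $\sum_g\|\hat e(g)\|^2\le1$. Hence $\gamma_\delta^2\ge(M-1)/16$. ∎
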